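\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}
\title{Delay-Optimal Buffer-Aware Scheduling of Long Packets: A Phase Transition at One Packet of Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holding data in a buffer saves transmission power at the price of delay. We ask which buffer states a delay-optimal scheduler visits, and what becomes of its piecewise linear delay-power tradeoff curve, when packets are long. Packets of $A$ bits arrive as a Bernoulli process, the channel is static, sending $m$ bits costs $p(m/A)$ for an analytic $p$ with $p''>0$, and the buffer is large enough not to bind. We find two critical delays $D_1<D_2$, where $D_2$ is the delay at which the peak backlog reaches one packet. As $A\to\infty$ at a fixed average delay $D>0$, every optimal strategy visits $\Theta(\log A)$ states if $D\le D_1$, between $A^{d_1}$ and $A^{d_2}$ states with $0<d_1\le d_2<1$ if $D_1<D<D_2$, and $\Theta(A)$ states if $D\ge D_2$. The tradeoff curves converge to a continuously differentiable curve that changes character at the same two delays. Below $D_1$ it is analytic. Between $D_1$ and $D_2$ it is analytic outside a closed null set, and its arcs are indexed by Lyndon words, in an order that depends neither on $p$ nor on the arrival rate. Beyond $D_2$ its second derivative jumps in every interval.
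\end{abstract}

\section{Introduction}
Delay-sensitive traffic reaches a transmitter in packets of thousands of bits, while adaptive modulation and coding can change the rate in much smaller steps. Since power is convex in the rate, it pays to spread a packet over several timeslots. The resulting scheduling problem has one state for each possible number of buffered bits. It is therefore useful to know how much of this state space an optimal scheduler uses, and whether the problem becomes smooth when single bits are negligible.

The tradeoff between average delay and average power has been studied mainly by dynamic programming. Berry and Gallager \cite{BG} showed that the optimal curve is nonincreasing and convex, and found its order of decay at large delay. Structural properties of optimal policies were obtained in \cite{GKS}. Small delays were treated in \cite{Berry}, and further large-delay bounds were given in \cite{VM}. Related questions arise in economics. The stationary law of an optimally controlled growth model can live on a Cantor set \cite{MP,MiP}, and a borrowing constraint creates kinks in a consumption rule \cite{CHK}. In dynamics, Lyndon words label the stable parameter intervals of expanding maps with a hole \cite{CT,KKLL}, and a related family of words describes threshold policies for observing a time series \cite{DS}.

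Our starting point is the model of Chen and Chen \cite{CC}, in which packets of $A$ bits arrive as a Bernoulli process. They found that the tradeoff curve is piecewise linear and is attained by threshold-based strategies, and they traced it by moving one threshold at a time. Full proofs appeared in \cite{CCLS}, and general i.i.d.\ arrivals were covered in \cite{CCLS2}. The complexity estimate in \cite{CCLS} assumes that a vertex is rarely attained by several strategies. This raises a question that, to our knowledge, has not been considered: \emph{which states does an optimal strategy actually visit?} We answer it for large $A$, analytic strongly convex power and a nonbinding buffer. The visited states form a sparse set exactly as long as the peak backlog is below one packet. The same set determines where the limiting curve fails to be smooth, and we describe those points. We borrow the Euler iteration of storage theory \cite{DL}, lattice comparison \cite{Topkis}, the variation estimate of \cite{LY,Rychlik}, the idea of differentiating an obstacle problem from each side \cite{Mignot}, and the Lyndon combinatorics of \cite{CT}. The forms we need are proved below.

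Section II sets up the model. Section III constructs a limiting strategy and shows that, for large $A$, every optimal strategy stays within a bounded number of bits of it. Section IV counts the visited states and shows that, at small delays, a vertex is attained by exponentially many threshold-based strategies. Section V determines the regularity of the limiting curve. Section VI treats quadratic power, and Section VII concludes.

\section{System Model}
In timeslot $n$ a packet of $A$ bits arrives if $a[n]=1$. The $a[n]\in\{0,1\}$ are i.i.d.\ with mean $\alpha\in(0,1)$. At most $M\ge A$ bits can be sent in a timeslot, at most $Q$ bits can be kept, and no data may be dropped. Sending $m$ bits costs $P_m=p(m/A)$. Throughout, $p$ is increasing and real analytic on $[0,\infty)$, with $p(0)=0$ and $p''>0$. Examples are $p(s)=s^2$ and the Shannon cost $p(s)=2^{\beta s}-1$ with $\beta>0$.

We measure data in packets. Let $t[n]$ be the amount present after the arrival, $s[n]$ the amount sent, and $x[n]$ the backlog left over, so that
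\begin{align}
t[n]=x[n-1]+a[n],\qquad x[n]=t[n]-s[n].
\end{align}
A \emph{schedule} is a stationary process $(a[n],x[n])_{n\in\mathbb Z}$ with $x,s\ge0$ and $\E x<\infty$, in which $a[n+1]$ is independent of the process up to time $n$. Its power is $\E p(s)$ and, by Little's law, its delay is $\E x/\alpha$. It is \emph{$A$-admissible} if $Ax$ is an integer, $Ax\le Q$ and $As\le M$.

A probabilistic strategy of \cite{CC} in steady state is an $A$-admissible schedule. Conversely, the law of $(At,As)$ under an $A$-admissible schedule is feasible for the linear program of \cite[Sec.~V]{CC}. Hence $A$-admissible schedules have the same polygon of delay-power pairs and the same optimal tradeoff curve, namely the Pareto frontier of that polygon. We call a schedule \emph{optimal} if its pair lies on this curve. An optimal schedule minimizes
\begin{align}
R_\mu(x)=\E p(s)+\mu\E x
\end{align}
among $A$-admissible schedules, for some $\mu>0$. A state $k$ is \emph{visited} if $\Pr\{At[n]=k\}>0$.

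\section{Markov Reward Process for Long Packets}
We first drop the admissibility constraints. Fix a function $\varphi$ on $\mathbb R$ that equals $p'-p'(0)$ near $[0,1]$ and has a Lipschitz derivative with $0<c_-\le\varphi'\le c_+$. Only rates in $[0,1]$ will be used in steady state, so the extension is immaterial. Put $\eta_0=(1-\alpha)\varphi(1)$.

For a multiplier $\eta$, the strategy below sends $r(t)$ and keeps $g(t)$ in state $t$. By \emph{slopes} we mean difference quotients. The constants $C,\rho,\kappa$ are uniform for bounded $t$ and for $\eta$ in compact subsets of $(0,\infty)$, and $C$ may change from line to line.

\begin{lemma}\label{lem_euler}
For each $\eta>0$ there are nondecreasing $g,r:[0,\infty)\to[0,\infty)$ with $g(t)+r(t)=t$ such that, with $v=\varphi\circ r$,
\begin{align*}
\bar v(x)=\eta+(1-\alpha)v(x)+\alpha v(x+1)
\end{align*}
and $\theta=\varphi^{-1}(\bar v(0))$, we have
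\begin{align}
g(t)=0\ \ (t\le\theta),\qquad v(t)=\bar v(g(t))\ \ (t\ge\theta).\label{euler}
\end{align}
They have the following properties.

1) The slopes of $g$ are at most $\rho<1$. On $[\theta,\infty)$ they are at least $\kappa>0$.

2) There is a unique $q^*\ge0$ with $r(1+q^*)=1$. The conditions $q^*>0$, $\theta<1$ and $\eta<\eta_0$ are equivalent.

3) Let tildes refer to $\tilde\eta=\eta+h$ with $h>0$. Then $0\le g-\tilde g\le Ch$ and $h/c_+\le\tilde\theta-\theta\le Ch$. For $t\ge\tilde\theta$ we have $g(t)-\tilde g(t)\ge h/(2c_+)$.
\end{lemma}

\begin{IEEEproof}
Given a continuous nondecreasing $v$ with $v(0)=0$, let $g(t)$ be the least $x\in[0,t]$ with $\bar v(x)\ge\varphi(t-x)$, and put $Tv(t)=\varphi(t-g(t))$. Both $g(t)$ and $t-g(t)$ are nondecreasing, so $Tv$ is nondecreasing and $c_+$-Lipschitz. The map $T$ is monotone in $v$ and in $\eta$, and $T\varphi\le\varphi$. Hence $T^j\varphi$ decreases, locally uniformly, to a fixed point $v$. This fixed point satisfies (\ref{euler}) and is nondecreasing in $\eta$. Note that $\theta\ge\eta/c_+$ and $r(t)\ge\min\{t,\theta\}$.

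1) For increments within $[\theta,\infty)$, (\ref{euler}) gives $c_-\Delta r\le\Delta v\le c_+\Delta g$. So we may take $\kappa=c_-/(c_-+c_+)$. Suppose that $v$ has slopes at least $m_j>0$ on $[0,j\theta]$, as it does for $j=1$. Since $g$ maps $[\theta,(j+1)\theta]$ into $[0,j\theta]$, on the former interval we have $c_+\Delta r\ge\Delta v\ge(1-\alpha)m_j\Delta g$. This bounds the slopes of $r$, and hence of $v$, away from zero on $[0,(j+1)\theta]$. Induction gives $\rho$.

2) If $r$ were bounded, letting $t\to\infty$ in (\ref{euler}) would give $v(\infty)=\eta+v(\infty)$. So $r$ increases strictly to infinity, and $r(1)\le1$. This gives $q^*$, which is positive exactly when $g(1)>0$, that is, when $\theta<1$. If $\theta\ge1$, then $\varphi(1)\le\bar v(0)=\eta+\alpha\varphi(1)$, so $\eta\ge\eta_0$. If $\theta<1$, then $v(1)\ge\bar v(0)=\eta+\alpha v(1)$, so $\eta\le(1-\alpha)v(1)<\eta_0$.

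3) Let $e=\tilde v-v\ge0$. If $t\le\theta$, then $e(t)=0$. Otherwise, since $\tilde g\le g$,
\begin{align*}
e(t)\le h+(1-\alpha)e(g(t))+\alpha e(g(t)+1).
\end{align*}
For $B\ge q^*$, the chain $t\mapsto g(t)+a$ stays in $[0,1+B]$. It reaches $[0,\theta]$ after a bounded number of consecutive slots without arrivals, so its expected hitting time is bounded. Therefore $e\le Ch$. The bounds on $g-\tilde g$ and $\tilde\theta-\theta$ follow. For $t\ge\tilde\theta$, put $\delta=g(t)-\tilde g(t)$. Then (\ref{euler}) gives $c_+\delta\ge e(t)\ge h-c_+\delta$.
\end{IEEEproof}

Write $g_0(x)=g(x)$ and $g_1(x)=g(x+1)$. Both are contractions of $[0,B]$ for each $B\ge q^*$, and $q^*$ is the fixed point of $g_1$. For a binary word $w=w_1\cdots w_n$, put $g_w=g_{w_1}\circ\cdots\circ g_{w_n}$.

A \emph{history} is a sequence $\omega\in\Omega=\{0,1\}^{\mathbb N}$, with the most recent slot first. The history at time $n$ is $\omega[n]=(a[n],a[n-1],\ldots)$, and $\Omega$ carries its law. Let $\sigma$ delete the first letter. Define the continuous functions
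\begin{align*}
q_\eta(\omega)&=\lim_{n\to\infty}g_{\omega_1\cdots\omega_n}(0),\\
t_\eta(\omega)&=\omega_1+q_\eta(\sigma\omega),\qquad s_\eta=t_\eta-q_\eta.
\end{align*}
Then $q_\eta=g(t_\eta)\in[0,q^*]$ and $s_\eta\in[0,1]$, and $q_\eta(\omega[n])$ is a schedule. Its \emph{peak backlog} is $q^*=q_\eta(1^\infty)$. Locally uniformly in $\eta$, there is an $\ell$ such that $t_\eta=0$ on all histories beginning with $0^\ell$.

For a function $y$ on $\Omega$, put $s_y(\omega)=\omega_1+y(\sigma\omega)-y(\omega)$ and
\begin{align*}
\Phi(y)(\omega)=\varphi(s_y(\omega))-\E_a\varphi(s_y(a\omega)),
\end{align*}
where $\E_a$ averages over a new arrival $a$. Then (\ref{euler}) reads
\begin{align}
\eta-\Phi(q_\eta)=\big(\varphi(\theta)-\varphi(t_\eta)\big)^+.\label{comp}
\end{align}

\begin{lemma}\label{lem_b}
The function $q_\eta(\omega)$ is nonincreasing and locally Lipschitz in $\eta$, uniformly in $\omega$. On $(0,\eta_0]$, both $q^*$ and $b(\eta)=\E q_\eta$ decrease strictly from $\infty$ to $0$, and the slopes of $b$ are at most $-\alpha/(2c_+)$.
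\end{lemma}

\begin{IEEEproof}
Lemma \ref{lem_euler} gives $0\le q_\eta-q_{\eta+h}\le Ch/(1-\rho)$. If $\eta+h\le\eta_0$ and $\omega_1=1$, it also gives $q_\eta(\omega)-q_{\eta+h}(\omega)\ge h/(2c_+)$. Since $q^*\ge b$, it remains to show that $b(0+)=\infty$.

Otherwise $q_\eta$ increases to an integrable $y$ as $\eta\downarrow0$, with $s_y\in[0,1]$ and $\Phi(y)\le0$ almost surely. Since $\E\Phi(y)=0$, the process $\varphi(s_y(\omega[n]))$ is a bounded stationary martingale, so it is constant in $n$. By ergodicity $s_y=\alpha$. Then $y(\omega[n])-y(\omega[0])=\sum_{i=1}^n(a[i]-\alpha)$. The left side is tight and the right side is not.
\end{IEEEproof}

Hence each delay $D>0$ corresponds to a unique $\eta=\eta(D)\in(0,\eta_0)$ with $b(\eta)=\alpha D$. Define $\eta_1$ and $\eta_2$ by
\begin{align}
q^*(\eta_1)=\theta(\eta_1),\qquad q^*(\eta_2)=1,
\end{align}
and let $D_i=b(\eta_i)/\alpha$. Up to $D_1$, one slot without an arrival always empties the buffer. At $D_2$, the peak backlog is one packet. Since $\theta<1$ and $b<q^*$, we have
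\begin{align}
0<D_1<D_2<1/\alpha.
\end{align}

\begin{theorem}\label{thm_limit}
1) The least power of a schedule with delay $D>0$ is $P(D)=\E p(s_{\eta(D)})$. The curve $P$ is strictly convex and continuously differentiable, with $P'(D)=-\alpha\eta(D)$.

2) Let $D$ range over a compact subinterval of $(0,\infty)$ on which $q^*<B$. For all large $A$, all $M\ge A$ and all $Q\ge BA$, there is an optimal $A$-admissible schedule with delay $D$. Every such schedule satisfies
\begin{align}
|x[n]-q_{\eta(D)}(\omega[n])|\le C/A\quad\text{almost surely},\label{prox}
\end{align}
where $C$ does not depend on $A,M,Q,D$. In particular, its power is $P(D)+O(1/A)$.
\end{theorem}

\begin{IEEEproof}
Let $x$ be a schedule, and let $y(\omega[n])$ be a bounded schedule with $s_y\in[0,1]$. Apply the tangent inequality for $p$ at $s_y$, and use stationarity and the independence of the next arrival. This gives
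\begin{align}
R_\mu(x)-R_\mu(y)\ge\E\big[(x-y)(\mu-\Phi(y))\big].\label{tangent}
\end{align}

1) For $y=q_\eta$ and $\mu=\eta$, the right side is nonnegative by (\ref{comp}), because $q_\eta=0$ wherever $\Phi(q_\eta)<\eta$. So $q_\eta$ minimizes $R_\eta$, and $-\alpha\eta(D)$ is a subgradient of $P$ at $D$. This subgradient is continuous and strictly increasing in $D$.

2) Let $x$ minimize $R_\mu$ among $A$-admissible schedules. Take any $\eta$ with $q^*(\eta)\le B$, and let $y^+$ and $y^-$ be $q_\eta$ rounded up and down to multiples of $1/A$. Rounding is monotone and commutes with integer shifts. So $y=y^\pm$ is $A$-admissible, $s_y\in[0,1]$, and $|\Phi(y)-\Phi(q_\eta)|\le2c_+/A$.

The admissibility constraints bound values and differences of consecutive values, so $x\wedge y$ and $x\vee y$ are admissible too. Convexity of $p$ gives
\begin{align*}
R_\mu(x\wedge y)+R_\mu(x\vee y)\le R_\mu(x)+R_\mu(y).
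\end{align*}
As $x$ is a minimizer, neither term on the left exceeds $R_\mu(y)$. Applying (\ref{tangent}) to each of them yields
\begin{align*}
\E\big[(x-y)^+(\mu-\Phi(y))\big]&\le0,\\
\E\big[(y-x)^+(\Phi(y)-\mu)\big]&\le0.
\end{align*}
We have $\Phi(q_\eta)\le\eta$, with equality where $y^->0$. Therefore
\begin{align}
\begin{split}
\mu>\eta+2c_+/A\ &\Longrightarrow\ x\le y^+,\\
\mu<\eta-2c_+/A\ &\Longrightarrow\ x\ge y^-.
\end{split}\label{sandwich}
\end{align}

For a fixed $\mu$ slightly below $\eta(D)$ and large $A$, (\ref{sandwich}) shows that the minimizer has delay above $D$. The curve starts at delay $0$, so it has a point with delay $D$.

Now let $x$ be optimal with delay $D$ and multiplier $\mu$. Put $h=3c_+/(\alpha A)$. If $\mu>\eta(D)+h+2c_+/A$, then (\ref{sandwich}) and Lemma \ref{lem_b} give
\begin{align*}
\alpha D\le b(\eta(D)+h)+\frac1A\le\alpha D-\frac{3}{2A}+\frac1A,
\end{align*}
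which is false. The case $\mu<\eta(D)-h-2c_+/A$ is excluded in the same way. So $|\mu-\eta(D)|\le C/A$. Apply (\ref{sandwich}) at $\eta=\mu\pm3c_+/A$. The Lipschitz bound of Lemma \ref{lem_b} then gives (\ref{prox}).
\end{IEEEproof}

\section{Properties of Scheduling Strategies}
The limiting strategy has backlogs in $\mathcal K=q_\eta(\Omega)$ and states in $\mathcal T=t_\eta(\Omega)=\mathcal K\cup(\mathcal K+1)$. The set $\mathcal K$ is the unique nonempty compact subset of $[0,q^*]$ with $\mathcal K=g_0(\mathcal K)\cup g_1(\mathcal K)$ \cite{Hutch}. When $q^*<1$, the interval $(q^*,1)$ is missing from $\mathcal T$, and its images are missing from $\mathcal K$. The next lemma shows that these gaps make $\mathcal K$ thin. The usual bounded distortion argument is not available, because $g$ need not be differentiable.

\begin{lemma}\label{lem_thin}
Suppose that $q^*(\eta)<1$. There are a neighborhood $I$ of $\eta$ and $d<1$ with the following property. For each $\delta\in(0,1)$, the space $\Omega$ can be partitioned into $O(\delta^{-d})$ sets, on each of which $t_{\eta'}$ varies by at most $\delta$ for every $\eta'\in I$.
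\end{lemma}

\begin{IEEEproof}
Each $g_w$ is constant on some interval $[0,e_w]$, possibly a point, and strictly increasing beyond it. Choose $B\in(q^*,1)$ different from all the $e_w$. Take a compact neighborhood of $\eta$ on which $q^*\le B$. Primes on $g$ and $v$ denote right derivatives, and $\Var$ denotes total variation.

1) \emph{On $[0,1+B]$, the derivative $g'$ exists, has bounded variation, and is jointly upper semicontinuous in the state and the multiplier.} Put $c(t)=\varphi'(r(t))$ and $H(c,y)=cy/(c+y)$. Define $\Psi y(t)=c(t)$ for $t<\theta$, and
\begin{align*}
\Psi y(t)=H\big(c(t),(1-\alpha)y(g(t))+\alpha y(g(t)+1)\big)
\end{align*}
for $t\ge\theta$. On $[\theta,\infty)$ we have $\Delta t=\Delta r+\Delta g$ and $\Delta v=\Delta\bar v$. So each slope of $v$ is $H$ applied to the corresponding slopes of $\varphi$ and $\bar v$. The lower and upper right Dini derivatives of $v$ therefore satisfy $v_-\ge\Psi v_-$ and $v_+\le\Psi v_+$. Both lie in $[m,c_+]$ for some $m>0$.

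The map $\Psi$ is monotone, and for $y\ge m$ we have $\partial H/\partial y\le\rho_0:=(c_+/(c_++m))^2<1$. Thus $y_j=\Psi^j(c_+)$ satisfies $y_j\ge v_+\ge v_-$ and $y_j-v_-\le c_+\rho_0^j$. Hence $v'$ exists and is the uniform limit of the $y_j$.

Since $H(c,y)\le c$ and the condition $t\ge\theta$ is closed, each $y_j$ is jointly lower semicontinuous. Since $g$ is monotone and $c$ is Lipschitz, $\Var y_{j+1}\le C+\rho_0\Var y_j$. So $v'$ is lower semicontinuous and has bounded variation. The claim follows from $g'=1-v'/c$.

In parts 2) and 3) the multiplier is fixed at $\eta$.

2) \emph{The sums $f_n=\sum_{|w|=n}g_w'$ tend to zero on a dense subset of $[0,B]$.} Since $B<1$, a positive number has at most one representation $g_a(x)$ with $a\in\{0,1\}$ and $x\in[0,B]$. So two different images $g_w([0,B])$ with $|w|=n$ meet only in the finite set $\{g_u(0):|u|<n\}$.

Let $Y_n$ be the union of these images. The sets $Y_n$ decrease to $\mathcal K$, and $\int_{Y_j}f_n=|Y_{n+j}|$, where $|\cdot|$ is Lebesgue measure. For each $j$,
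\begin{align*}
\sum_n\int_{[0,B]\setminus Y_j}f_n=\sum_n\big(|Y_n|-|Y_{n+j}|\big)<\infty.
\end{align*}
Thus $f_n\to0$ almost everywhere outside $\mathcal K$.

It remains to see that $\mathcal K$ contains no interval. If it did, it would contain a nondegenerate image $g_w([0,B])$ for some long word $w$. This $g_w$ is strictly increasing near $B>q^*$. So the points $g_w(x)$ with $x$ near $B$ lie outside $g_w(\mathcal K)$. All but finitely many of them also lie outside the other sets $g_u(\mathcal K)$ with $|u|=|w|$. These sets together make up $\mathcal K$, which is a contradiction.

3) \emph{The sums $Z_n=\sum_{|w|=n}\sup_{[0,B]}g_w'$ tend to zero.} Let $V_n=\sum_{|w|=n}\Var_{[0,B]}g_w'$, and fix $N$ with $5\rho^N<1$. For $|u|=N$, the function $g_u'$ takes values in $[0,\rho^N]$ and vanishes on $[0,e_u)$. If $e_u<B$, cut $[e_u,B]$ into finitely many nondegenerate closed intervals $\Lambda$ with $\Var_\Lambda g_u'\le3\rho^N$. This is possible because $g_u'$ has bounded variation and its one-sided jumps are at most $\rho^N$.

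The intervals $g_u(\Lambda)$, over all pairs $(u,\Lambda)$, are nondegenerate and have disjoint interiors. In each of them choose a point $z_{u,\Lambda}$ at which $f_n\to0$. Use $g_{wu}'=(g_w'\circ g_u)g_u'$ and include the jump at $e_u$. We get
\begin{align*}
\Var g_{wu}'&\le\rho^N\sum_\Lambda\Big(\Var_{g_u(\Lambda)}g_w'+4\sup_{g_u(\Lambda)}g_w'\Big)\\
&\le\rho^N\sum_\Lambda\Big(5\Var_{g_u(\Lambda)}g_w'+4g_w'(z_{u,\Lambda})\Big).
\end{align*}
Summing over $u$ and over $|w|=n$ gives $V_{n+N}\le5\rho^NV_n+o(1)$. Hence $V_n\to0$. Since $Z_n\le V_n+f_n(z)$ for every $z$, also $Z_n\to0$.

4) Choose $n$ with $Z_n<1$. For $|w|=n$, choose $\lambda_w>\sup g_w'$ with $\sum\lambda_w<1$, and then $d<1$ with $\sum\lambda_w^d\le1$. By 1), each $g_w$ is $\lambda_w$-Lipschitz on $[0,B]$ for all multipliers in a neighborhood $I$ of $\eta$.

Read $\sigma\omega$ in blocks of length $n$, and stop when the product of their $\lambda_w$ first falls to $\delta$ or below. The stopped prefixes form a prefix-free family, so the $d$th powers of their products sum to at most $1$. Each product exceeds $\delta\min_w\lambda_w$, so there are $O(\delta^{-d})$ prefixes. The stopped prefix together with $\omega_1$ determines $t_{\eta'}(\omega)$ to within $\delta$.
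\end{IEEEproof}

\begin{theorem}\label{thm_states}
Fix $D>0$ and $B>q^*(\eta(D))$, and let $A\to\infty$ with $M\ge A$ and $Q\ge BA$. Let $S_A$ be the number of states visited by any optimal schedule with delay $D$.

1) If $D\le D_1$, then $S_A=\Theta(\log A)$.

2) If $D_1<D<D_2$, there are $0<d_1\le d_2<1$, depending only on $p,\alpha,D$, such that $A^{d_1}\le S_A\le A^{d_2}$ for large $A$.

3) If $D\ge D_2$, then $S_A=\Theta(A)$.
\end{theorem}

\begin{IEEEproof}
By (\ref{prox}), every visited state is within $O(1)$ of $A\mathcal T$. Conversely, $t_\eta$ is continuous and every nonempty open subset of $\Omega$ has positive probability. So every point of $A\mathcal T$ is within $O(1)$ of a visited state. Up to constant factors, $S_A$ is therefore the least number of intervals of length $1/A$ needed to cover $\mathcal K$.

1) Here $q^*\le\theta<1$, so $g_0$ vanishes on $[0,q^*]$. Thus $\mathcal K$ consists of $q^*$ and the iterates $g_1^j(0)$, $j\ge0$. These increase to $q^*$, and their $j$th gap lies between $\kappa^jg_1(0)$ and $\rho^jg_1(0)$.

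2) Here $\theta<q^*<1$. Lemma \ref{lem_thin} gives the upper bound. For the lower bound, choose $j$ with $g_1^j(0)>\theta$. On $[0,q^*]$, the maps $g_0\circ g_1^j$ and $g_1\circ g_1^j$ have slopes at least $\kappa^{j+1}$. Their images are at distance at least $\kappa(1-q^*)$. Applying their $n$-fold compositions to $0$ gives $2^n$ points of $\mathcal K$ at mutual distance at least $(1-q^*)\kappa^{(j+1)n}$. Take $n$ largest with this distance above $1/A$. Constant factors are absorbed by changing the exponents slightly.

3) Here $q^*\ge1$, so
\begin{align*}
g_0([0,q^*])\cup g_1([0,q^*])=g([0,1+q^*])=[0,q^*].
\end{align*}
Hence $\mathcal K=[0,q^*]$ and $\mathcal T=[0,1+q^*]$.
\end{IEEEproof}

Theorem \ref{thm_states} says that below $D_2$ almost all rows of the strategy matrix in \cite{CC} are never used. Many thresholds can then be moved without changing the delay or the power. A deterministic strategy is threshold-based if its rate is nondecreasing in the state. By \cite[Thm.~2, Cor.~1 and Sec.~IV-B]{CCLS}, each vertex of the curve is attained by such a strategy that transmits whenever data are present.

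\begin{corollary}\label{cor_many}
Let $M,Q\ge A$ and fix a compact subinterval of $(0,D_2)$. There is an $\epsilon>0$ such that, for large $A$, every vertex with delay in this subinterval is attained by at least $2^{\epsilon A}$ deterministic threshold-based strategies.
\end{corollary}

\begin{IEEEproof}
Take one strategy as above. By (\ref{prox}), it has consecutive visited states $k'=Aq^*+O(1)$ and $k''=A+O(1)$. Its rates there are $m'=Ar(q^*)+O(1)$ and $m''=Ar(1)+O(1)$. Put $i=m''-m'$ and $j=k''-k'-i$. Lemma \ref{lem_euler} gives
\begin{align*}
i&\ge(1-\rho)(1-q^*)A-O(1),\\
j&\ge\kappa(1-\max\{\theta,q^*\})A-O(1).
\end{align*}
There are $\binom{i+j}{i}\ge2^{\min\{i,j\}}$ ways to raise the rate from $m'$ to $m''$ between these states in steps of $0$ or $1$. Each is feasible and threshold-based. Each drains to state $0$ in the absence of arrivals, and each agrees with the original strategy on its visited states. So all have the same steady state.
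\end{IEEEproof}

Thus the assumption behind the complexity estimate in \cite[Sec.~IV-C]{CCLS} fails for long packets at all these vertices.

\section{Properties of the Tradeoff Curve}
The corners of the polygonal curves disappear in the limit, but the visited states still show in the second derivative. Let $\mathcal J$ be the set of delays $D>0$ with $\Pr\{t_\eta=\theta\}>0$ at $\eta=\eta(D)$. Let $\mathcal E$ be its closure in $(0,\infty)$.

We identify a word $w$ with the history $w0^\infty$, and order histories lexicographically by $\prec$. A \emph{Lyndon word} here is a word of length at least $2$ that ends in $1$ and satisfies $w\prec\sigma^iw$ for $1\le i<|w|$. For example, $0111\succ011\succ01011\succ01\succ001$ are Lyndon words.

\begin{theorem}\label{thm_curve}
The limiting curve $P$ has the following properties.

1) It has one-sided second derivatives $P''_+(D)\le P''_-(D)$ at every $D>0$. They differ exactly on the countable set $\mathcal J$. Outside $\mathcal E$, the curve is real analytic.

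2) The least point of $\mathcal E$ is $D_1$. The set $\mathcal E\cap[D_1,D_2)$ has Lebesgue measure zero, while $\mathcal E\supset[D_2,\infty)$.

3) The set $\mathcal J\cap(0,D_2)$ consists of the left endpoints of the components of $(D_1,D_2)\setminus\mathcal E$. It is in order-reversing bijection with an infinite, upward closed set of Lyndon words. The word $w$ corresponds to the unique delay at which $t_\eta(w)=\theta$.
\end{theorem}

\begin{IEEEproof}
We use the parameter $\eta\in(0,\eta_0)$, which decreases in $D$, and keep the names $\mathcal J$ and $\mathcal E$. For each $\omega$, the function $t_\eta(\omega)-\theta(\eta)$ is continuous in $\eta$, with slopes at most $-1/c_+$. So there is a $\gamma(\omega)\in[0,\eta_0]$ such that
\begin{align}
\operatorname{sign}\big(t_\eta(\omega)-\theta(\eta)\big)=\operatorname{sign}\big(\gamma(\omega)-\eta\big)\label{index}
\end{align}
for all $\eta\in(0,\eta_0)$. The sets $\{\gamma>\eta\}$ and $\{\gamma<\eta\}$ are open, so $\gamma$ is continuous.

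Almost every history contains arbitrarily long runs of zeros, and $t_\eta=t_\eta(w)$ on all histories beginning with $w0^\ell$. Hence $\mathcal J$ is the set of values in $(0,\eta_0)$ that $\gamma$ takes on finite words. Moreover, $\gamma\in\mathcal J\cup\{0,\eta_0\}$ almost surely. Finite words are dense in $\Omega$, so
\begin{align}
\mathcal E=\gamma(\Omega)\cap(0,\eta_0)=\{\eta:\theta(\eta)\in\mathcal T\}.\label{Eset}
\end{align}

1) For measurable $c:\Omega\to[c_-,c_+]$ and bounded $\xi$, define
\begin{align*}
L_c\xi(\omega)={}&c(\omega)\big(\xi(\omega)-\xi(\sigma\omega)\big)\\
&+\E_a\big[c(a\omega)\big(\xi(\omega)-\xi(a\omega)\big)\big].
\end{align*}
This operator is symmetric, since
\begin{align*}
\E[\zeta L_c\xi]=\E[c(\xi-\xi\circ\sigma)(\zeta-\zeta\circ\sigma)].
\end{align*}
Write $L_c=e\,(\mathrm{Id}-\Pi)$, where $e(\omega)=c(\omega)+\E_ac(a\omega)$. The Markov kernel $\Pi$ prepends a zero with probability at least $(1-\alpha)c_-/(2c_+)$.

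Let $U$ be a measurable set with no history beginning with $0^\ell$. The chain $\Pi$ leaves $U$ within $\ell$ steps with probability bounded below. So the problem $L_c\xi=f$ on $U$, $\xi=0$ off $U$, has for bounded $f$ the unique bounded solution
\begin{align}
G_{c,U}f=\sum_{i\ge0}(1_U\Pi)^i(1_Uf/e).\label{green}
\end{align}
The series converges geometrically, uniformly in $c$ and $U$. In particular, $1/(2c_+)\le G_{c,U}1\le C$ on $U$. Put $\tau_c(U)=\E G_{c,U}1$.

For two such sets $U\subset U'$, let $\xi=G_{c,U}1$ and $\zeta=G_{c,U'}1$. Symmetry gives $\E\xi=\E[\xi L_c\zeta]=\E[\zeta L_c\xi]$. Hence
\begin{align*}
\tau_c(U')-\tau_c(U)=\E\big[1_{U'\setminus U}\,\zeta\,(1-L_c\xi)\big].
\end{align*}
Since $-C\le L_c\xi\le0$ off $U$, it follows that
\begin{align}
\frac{\Pr(U'\setminus U)}{2c_+}\le\tau_c(U')-\tau_c(U)\le C\Pr(U'\setminus U).\label{jump}
\end{align}

Now let $\xi=(q_\eta-q_{\eta+h})/h\ge0$. Let $c_h$ be the slope of $\varphi$ between $s_\eta$ and $s_{\eta+h}$, or $\varphi'(s_\eta)$ where they coincide. Then $hL_{c_h}\xi=\Phi(q_{\eta+h})-\Phi(q_\eta)$. By (\ref{comp}) and (\ref{index}), $\xi$ vanishes off $\{\gamma>\eta\}$. Also $L_{c_h}\xi\le1$ on that set, with equality on $\{\gamma\ge\eta+h\}$. Iterating these relations as in (\ref{green}) gives
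\begin{align*}
G_{c_h,\{\gamma\ge\eta+h\}}1\le\xi\le G_{c_h,\{\gamma>\eta\}}1.
\end{align*}
Let $h\downarrow0$. Then $c_h\to c=\varphi'(s_\eta)$ uniformly, and each term of (\ref{green}) converges pointwise. The same argument applies to the pair $\eta-h,\eta$. So the right and left derivatives of $-b$ are $\tau_c(\{\gamma>\eta\})$ and $\tau_c(\{\gamma\ge\eta\})$, and both are positive. Since $P'=-\alpha\eta$ and $b=\alpha D$,
\begin{align}
P''_-=\frac{\alpha^2}{\tau_c(\{\gamma>\eta\})},\qquad P''_+=\frac{\alpha^2}{\tau_c(\{\gamma\ge\eta\})}.\label{second}
\end{align}
By (\ref{jump}), these differ exactly when $\Pr\{\gamma=\eta\}>0$.

If $\eta\notin\mathcal E$, the set $U=\{\gamma>\eta'\}$ is the same for all $\eta'$ near $\eta$. Then $q_{\eta'}$ solves $1_U(\Phi(y)-\eta')=0$ in the Banach space of bounded measurable functions vanishing off $U$. This equation is analytic near $(q_\eta,\eta)$, because $\varphi$ is analytic near $[0,1]$. Its derivative in $y$ is $-1_UL_c$, which is invertible by (\ref{green}). As $q_{\eta'}$ is continuous in $\eta'$, the analytic implicit function theorem shows that $b$ is analytic near $\eta$. Since $b'\ne0$, so is $P$.

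2) We use (\ref{Eset}). For $\eta>\eta_1$, we have $q^*<\theta<1$, so $\theta\notin\mathcal T$. At $\eta_1$, we have $\theta=q^*\in\mathcal T$. For $\eta\le\eta_2$, we have $\theta\in\mathcal T=[0,1+q^*]$.

For $\eta>\eta_2$, take $I$, $d$ and the partition from Lemma \ref{lem_thin}. Suppose that $\omega,\omega'$ lie in the same part and $\gamma(\omega),\gamma(\omega')\in I$. At the multiplier $\gamma(\omega)$, the state of $\omega'$ is within $\delta$ of $\theta$. Hence $|\gamma(\omega)-\gamma(\omega')|\le c_+\delta$. So $\mathcal E\cap I$ has measure $O(\delta^{1-d})$ for every $\delta$, and is null.

3) Let $\eta>\eta_2$. Suppose that $\omega\prec\omega'$ first differ at position $j$. Then
\begin{align*}
t_\eta(\sigma^{j-1}\omega)\le q^*<1\le t_\eta(\sigma^{j-1}\omega').
\end{align*}
Applying the remaining $j-1$ common slots gives
\begin{align}
t_\eta(\omega)\le t_\eta(\omega').\label{lex}
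\end{align}
The inequality is strict if $t_\eta(\sigma^i\omega')>\theta$ for all $1\le i<j$.

Let $\eta\in\mathcal J$ with $\eta>\eta_2$, and take a shortest word $w$ with $t_\eta(w)=\theta$. It ends in $1$, and it begins with $0$ because $\theta<1$. If $t_\eta(\sigma^iw)\le\theta$ for some $1\le i<|w|$, then the buffer empties in that slot. The shorter word $w_1\cdots w_i$ would then also reach $\theta$. So $t_\eta(\sigma^iw)>t_\eta(w)$ for all these $i$, and (\ref{lex}) shows that $w$ is Lyndon.

Conversely, let $w$ be Lyndon with $\eta=\gamma(w)>\eta_2$. It begins with $0$, so $\eta\le\eta_1$ and $\eta\in\mathcal J$. Apply the strict form of (\ref{lex}) to $w\prec\sigma^iw$ for $i=|w|-1,\ldots,1$ in turn. This gives $t_\eta(\sigma^iw)>\theta$ for each such $i$. One more application gives
\begin{align*}
\gamma(\omega)<\eta\ \ (\omega\prec w),\qquad\gamma(\omega)\ge\eta\ \ (\omega\succeq w).
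\end{align*}
Thus the Lyndon words with $\gamma>\eta_2$ form an upward closed set, on which $\gamma$ is strictly increasing. The set is infinite, since $\gamma(01^j)\to\gamma(01^\infty)=\eta_1$. Moreover, $\{\omega\prec w\}$ is compact, so $\eta$ is the upper endpoint of an interval free of $\mathcal E$.

Finally, let $\eta$ be the upper endpoint of a component of $(\eta_2,\eta_1)\setminus\mathcal E$. The set $\{\gamma\ge\eta\}$ is both closed and open. Its least element is therefore a finite word $w$. Since $\eta\in\mathcal E$, some $\omega\succeq w$ has $\gamma(\omega)=\eta$. Then (\ref{lex}) gives $\gamma(w)=\eta$, so $\eta\in\mathcal J$.
\end{IEEEproof}

Theorem \ref{thm_curve} shows that below $D_2$ the arcs of the curve appear in the same order for every admissible $p$ and $\alpha$. These parameters affect the positions of the arcs and the point at which the list of words is cut off. Since $D_2<1/\alpha$, we also obtain the following.

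\begin{corollary}
The limiting curve is not twice differentiable throughout any open interval of delays beyond one mean interarrival time.
\end{corollary}

\section{Results for Quadratic Power}
The numerical examples in \cite{CC} use $P_m=m^2$, which is $p(s)=s^2$ up to a scale factor. In this case all changes of $P''$ are jumps.

\begin{corollary}
Let $p(s)=s^2$. Then $P''_+$ is a nonincreasing pure jump function, and it is strictly decreasing on $[D_2,\infty)$. Thus its derivative vanishes almost everywhere, although no arc of $P$ beyond $D_2$ is a parabola.
\end{corollary}

\begin{IEEEproof}
Here $c\equiv2$ for every $\eta$. By (\ref{jump}), the function $\tau_c(\{\gamma\ge\eta\})$ is monotone in $\eta$. Locally, its increments are bounded by a constant times those of the distribution function of $\gamma$. The law of $\gamma$ is carried by a countable set, so this is a pure jump function. By (\ref{second}), so is $P''_+$. Its jumps are dense in $[D_2,\infty)$ by Theorem \ref{thm_curve}.
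\end{IEEEproof}

The first arc can be computed. For $D\le D_1$, let $q_j=g_1^j(0)$ be the backlog after exactly $j$ consecutive arrivals. Equation (\ref{euler}) becomes
\begin{align*}
\alpha q_{j+1}-2q_j+q_{j-1}+1-\alpha-\eta/2=0,\qquad j\ge1.
\end{align*}
Put $z=1/(1+\sqrt{1-\alpha})$. The bounded solution with $q_0=0$ is $q_j=q^*(1-z^j)$, where $q^*=1-\eta/(2-2\alpha)$. Averaging with the weights $(1-\alpha)\alpha^j$ gives $D=zq^*$. Since $\theta=\eta/2+\alpha(1-q_1)$, the condition $q^*=\theta$ gives $q^*=z$. Integrating $P'=-\alpha\eta$ from $P(0)=\alpha$, we find
\begin{align}
D_1&=z^2,\\
P(D)&=\alpha-\alpha(1-\alpha)\left(2D-D^2/z\right),\quad D\le D_1.
\end{align}
For $\alpha=0.4$, the value used in \cite{CC}, this parabola ends at $D_1\approx0.318$ timeslots. The jumps belonging to the words $01^j$ accumulate at that point.

\section{Conclusion}
For Bernoulli arrivals of long packets, analytic power with $p''>0$ and a nonbinding buffer, the structure of delay-optimal scheduling changes when the peak backlog reaches one packet. Before that point, an optimal strategy visits a vanishing fraction of the states, and the limiting curve consists, up to a null set, of analytic arcs ordered by Lyndon words. From that point on, the number of visited states is linear in the packet length, and the second derivative of the curve jumps on a dense set. We have not determined the exact exponent of $S_A$ between $D_1$ and $D_2$. Binding buffers and fading channels are also left open.

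\end{document}
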